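# How Many Purchases per Customer Identify a DAG-based Choice Model?

Claude

*Autonomous unpublished manuscript*

In the model of Jagabathula, Mitrofanov and Vulcano, each customer has a directed acyclic graph (DAG) of strong preferences over the regular and promoted copies of $n\ge2$ products. At every visit she draws a ranking from a multinomial logit (MNL) model conditioned on her DAG. We ask how many purchases per customer a large panel needs in order to determine the model. We assume that every sequence of offer sets is observed, that offer sets are assigned independently of the customer, and that each visit ends in a purchase.

When the MNL weights are common, one cubic identity in the purchase probabilities holds for all DAGs at once. Three purchases therefore determine the weights as far as they affect any customer, whatever the distribution of DAGs. Two purchases do not suffice in general. For $T\ge3$, we prove that $T$ purchases distinguish all such populations with at most $K$ DAGs if and only if $T\ge 2n$ or $2K<\kappa_T$, where $\kappa_T=3^{(T+1)/2}$ for odd $T$ and $\kappa_T=2\cdot3^{T/2}$ for even $T$. About $2\log_3K$ purchases thus replace the $2K-1$ required by general mixture theory. With $K$ customer types and $L$ latent classes of weights, $2\log_3K+2L$ purchases distinguish a population from every other finite population. Logarithmic bounds survive an always-available no-purchase option if no DAG ranks it above a product, and can fail otherwise.

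*Key words:* choice models, partial orders, multinomial logit, panel data, identification

## 1. Introduction

A retailer who personalizes promotions observes many customers, but each of them only a few times. Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, propose a model for this setting. The stable preferences of a customer form a DAG. Her remaining preferences are redrawn at each visit from an MNL model shared with other customers.

The difficulty is to tell the two apart. A customer who buys $a$ in the presence of $b$ may always prefer $a$, or may have drawn it first on that day. JMV point out that a purchase history is consistent with several DAGs. They select one by an identification assumption, keeping a heaviest acyclic set of candidate edges, and then fit the MNL weights to the selected DAGs.

A short history does not reveal a customer's DAG, but many short histories might reveal the weights and the *distribution* of DAGs. Bayes' rule would then give each customer's posterior, with no need to select a DAG. This leads to our question: *how long must the histories be?*

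General mixture theory asks for $2K-1$ observations per customer to identify $K$ types. The grocery panel of JMV has about 17 purchases per customer and category in a year, which would cover nine types. We show that the structure of the DAG model reduces the requirement exponentially, and we determine it exactly.

### 1.1. Summary of results

Our results concern an unlimited number of customers, exogenous offer sets that range over all feasible ones, and visits that end in a purchase. Section 4 revisits the last assumption.

- **Weights.** With common weights, three purchases determine the conditional ranking distribution of every DAG present in the population. Under an explicit richness condition they give the weights in closed form. Two purchases can fail even under that condition (Proposition 2).
- **DAGs.** With common but unknown weights and $T\ge3$, populations with at most $K$ DAGs are identified exactly when $2K<\kappa_T$ or $T\ge2n$ (Corollary 1). Ten purchases cover 242 DAGs, however many products there are. No genericity or linear independence is assumed.
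- **Latent classes.** A population with $K$ types and $L$ classes is determined by $2\log_3K+2L$ purchases among all finite populations, whatever their numbers of types and classes (Proposition 4).
- **Limits.** The number of purchases needed can become linear in $K$ if DAGs may rank an always-available no-purchase option above products, or if the MNL is replaced by an arbitrary ranking distribution (Propositions 5 and 6).

### 1.2. Related literature

Our question connects three streams of work.

The first concerns mixtures with repeated observations. For $K$ components, $2K-1$ observations per individual are sufficient and in general necessary (Teicher 1963, Vandermeulen and Scott 2019). Three suffice for linearly independent components (Allman et al. 2009), and $(2K-1)/(k-1)$ suffice when every $k$ components are independent (Vandermeulen and Saitenmacher 2022). Three DAG types can be collinear, so in the worst case these results give $2K-1$.

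The closest result is due to Mao and Wu (2022). They show that groups of $\lfloor\log_2K\rfloor+1$ pairwise comparisons are necessary and sufficient to identify a mixture of $K$ *deterministic* rankings. We borrow the idea of isolating a type by repeatedly shrinking the set of candidates, and that of building counterexamples from swapped pairs. A deterministic customer's answers are zeros and ones, so each comparison splits the candidates into two groups. A DAG customer's purchase probabilities are real numbers that can depend on her entire DAG. Our main step, Lemma A2, produces a split nonetheless.

The second stream removes individual effects from panel logit models through moment conditions (Chamberlain 1980, Bonhomme 2012, Dano et al. 2026). Related work treats unobserved choice sets (Aguiar and Kashaev 2019, Crawford et al. 2021). Proposition 1 is a moment condition of this kind in which the individual effect is an arbitrary partial order.

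The third stream supplies our coordinates. We use the polynomials of Block and Marschak (1960) and Falmagne (1978), read as a flow through subsets as in Fiorini (2004). The product form we need is known as L-decomposability (Csiszár 2009). Sturmfels and Welker (2012) study the algebra of such models for complete rankings under one known partial order. The DAG model itself originates in Jagabathula and Vulcano (2018).

## 2. Choice model description

### 2.1. Modeling framework

There are $n\ge2$ products. Product $j$ has a regular copy $a_j$ and a promoted copy $a_j^+$, and $\mathcal N$ is the set of these $2n$ nodes. A *DAG* $D$ is a strict partial order on $\mathcal N$ in which $a_j^+\succ a_j$ for all $j$. We identify graphs with the same transitive closure, and write $B$ for the DAG with only these $n$ edges. Let $S_D$ be the set of rankings $\sigma=(\sigma_1,\dots,\sigma_{2n})$, listed best first, that are consistent with $D$. We write $U+a$ and $U-a$ for adding and removing a node.

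A distribution $\lambda$ over rankings is a *sequential law* (a positive L-decomposable distribution) if, for some positive function $w$,

$$\lambda(\sigma)=\prod_{r=1}^{2n}w\big(\sigma_r,\{\sigma_1,\dots,\sigma_{r-1}\}\big).\tag{1}$$

The MNL model with weights $v_a>0$ is the case $w(a,U)=v_a/v(\mathcal N\setminus U)$, where $v(U)=\sum_{a\in U}v_a$. The Mallows model is another example. Unless stated otherwise, "law" means any sequential law.

A *type* is a distribution $\mu=\lambda(\cdot\mid D)$, obtained by conditioning a law on $S_D$. Its support determines $D$. An *offer set* is a nonempty set $S$ with at most one copy of each product. At each visit, a customer of type $\mu$ draws a new independent ranking from $\mu$ and buys the best offered node. Let $f(a,S,\mu)$ be the probability that she buys $a$.

A *population* is a finitely supported probability distribution $\pi$ over types. It has *$L$ classes* if $L$ laws suffice to generate its types, and it is *single-class* if one law does.

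### 2.2. Data model

A panel with $T$ purchases per customer reveals the probabilities

$$\sum_\mu\pi(\mu)\prod_{t=1}^Tf(b_t,S_t,\mu)\tag{2}$$

for all offer sets $S_1,\dots,S_T$ and all $b_t\in S_t$. Two populations are *$T$-equivalent* if these numbers coincide. We say that $T$ purchases *identify* a family of populations if no two distinct members are $T$-equivalent.

For $a\notin U$, define

$$q(a,U)=\Pr_\mu(\text{the set of nodes ranked above }a\text{ is exactly }U),$$

and let $p(U)$ be the probability that $U$ is the set of the first $|U|$ nodes. These quantities are fixed linear combinations of purchase probabilities. Two populations are $T$-equivalent exactly when they give the same mean to every polynomial of degree at most $T$ in the vector $q$ (Lemma A1).

### 2.3. Discussion of model assumptions

As in the main prediction study of JMV, customers consider everything on offer and only visits with a purchase are recorded. JMV's likelihood weights a DAG by $\lambda(S_D)$. Here the distribution of DAGs is a free parameter.

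Observing (2) requires variation in both promotions and availability, so our positive results describe what a retailer can learn by experimenting. Our negative results also cover adaptive experiments. Under any policy that selects offer sets from the customer's past purchases, the probability of a history is (2) multiplied by a factor that does not depend on the population.

## 3. Identification of the DAG-based model

### 3.1. Three purchases identify the weights

A set $U$ is a *top set* of $D$ if it contains all ancestors of its members. A *square* is a triple $(U;a,b)$ with distinct $a,b\notin U$. It is *open* in $D$ if $U$, $U+a$ and $U+b$ are top sets, so that the customer can rank $a$ and $b$ in either order right after $U$. Define

$$A(U;a,b)=q(a,U)\,q(b,U+a)\,p(U+b),\qquad \rho_\lambda(U;a,b)=\frac{w(a,U)\,w(b,U+a)}{w(b,U)\,w(a,U+b)}.$$

**Proposition 1.** *For every type $\lambda(\cdot\mid D)$ and every square,*

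$$A(U;a,b)=\rho_\lambda(U;a,b)\,A(U;b,a).\tag{3}$$

*Both sides are positive if the square is open in $D$, and zero otherwise. Under the MNL model,*

$$\rho_\lambda(U;a,b)=\frac{v(\mathcal N\setminus U)-v_b}{v(\mathcal N\setminus U)-v_a}.$$

The coefficient in (3) does not depend on $D$, so the identity survives averaging over any distribution of DAGs.

The case $U=\emptyset$ describes a simple experiment. Normalize $v(\mathcal N)=1$, promote every product on two visits, and keep the customers who bought $a$ once and $b$ once. On a third visit, measure the gain in the share of $b$ when the promotion of $a$ is withdrawn, and the gain in the share of $a$ when the promotion of $b$ is withdrawn. The ratio of these gains is $(1-v_b)/(1-v_a)$, whatever the customers' DAGs are.

Call a population *rich* if, for all $j\ne k$, each of the squares $(\emptyset;a_j^+,a_k^+)$ and $(\{a_j^+\};a_j,a_k^+)$ is open in at least one of its DAGs. It is enough that a positive fraction of customers has the DAG $B$.

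**Proposition 2.**

*(a) If two single-class populations with laws $\lambda$ and $\lambda'$ are 3-equivalent, then $\lambda(\cdot\mid D)=\lambda'(\cdot\mid D)$ for every DAG $D$ that occurs in either of them.*

*(b) In a rich single-class MNL population, the normalized weights are an explicit rational function of the three-purchase probabilities on $O(n^2)$ offer sets.*

*(c) For any two laws, there are rich single-class populations with these laws that are 2-equivalent.*

Part (b) also gives an estimator that does not reconstruct any DAG. Suppose $m$ independent customers receive independent, uniformly random triples of these offer sets. Substituting empirical frequencies into the formula yields a $\sqrt m$-consistent, asymptotically normal estimator, by the delta method.

### 3.2. The exact number of purchases for the DAGs

Let $\kappa_T=3^{(T+1)/2}$ for odd $T$ and $\kappa_T=2\cdot3^{T/2}$ for even $T$. Thus $\kappa_0,\kappa_1,\dots$ is the sequence $2,3,6,9,18,27,\dots$

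**Proposition 3.** *In (a) and (b), consider two $T$-equivalent single-class populations, and suppose that they have the same law or that $T\ge3$.*

*(a) If together they use fewer than $\kappa_T$ DAGs, they are equal.*

*(b) If $T\ge2n$, they are equal.*

*(c) For every law and every $T<2n$, there are two $T$-equivalent populations with that law whose supports are disjoint and have sizes $\lceil\kappa_T/2\rceil$ and $\lfloor\kappa_T/2\rfloor$.*

**Corollary 1.** *Let $T\ge3$. Then $T$ purchases identify the single-class populations with at most $K$ DAGs if and only if*

$$2K<\kappa_T\quad\text{or}\quad T\ge2n.$$

*This holds whether the law is known, is an unknown MNL, or is an unknown sequential law. For a known law it also holds for $T=1,2$.*

The corollary follows by applying Proposition 3 to two populations with at most $K$ DAGs each. Table 1 gives the resulting values.

| Purchases $T$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
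|---|---|---|---|---|---|---|---|---|
| Largest $K$ with $2K-1\le T$ | 2 | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| Largest $K$ identified in the DAG model | 4 | 8 | 13 | 26 | 40 | 80 | 121 | 242 |

**Table 1.** The general guarantee and the exact threshold, for $T<2n$.

We outline the argument for part (a); the proof is in Appendix A2.2. Given a family of DAGs, we seek a polynomial of low degree that is nonzero on exactly one of them. If some top set $U$ occurs in at most half of the family, multiplying by $p(U)$ halves the family at the cost of one purchase.

Otherwise the top sets that occur form a lattice. We then look at a smallest ancestor set on which the DAGs disagree. There we find two coordinates of $q$ that depend on the rest of the DAG only through a common factor, so that their ratio takes at most three values. One purchase then halves the family, or two purchases divide it by three.

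The three values correspond to a customer who always, never, or sometimes prefers one node to another. Part (c) shows that this third possibility has a cost. When there are enough products, the threshold is $2\log_3K\approx1.26\log_2K$ up to an additive constant, compared with $\log_2K$ for deterministic rankings.

### 3.3. Latent classes

JMV improve their predictions by allowing several classes of MNL weights. Then (3) no longer survives averaging, but the cost of the additional classes is only additive.

**Proposition 4.** *Let $\pi$ have at most $K$ types and $L$ classes. If*

$$T\ge2\log_3K+2L,$$

*then no other population, with any number of types and classes, is $T$-equivalent to $\pi$. Conversely, for every $L$, some MNL population with $L+2$ types and $L$ classes is $(2L+1)$-equivalent to a different MNL population.*

The converse and Proposition 3(c) show that neither of the two coefficients in the bound can be lowered.

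## 4. Scope of the logarithmic bounds

### 4.1. The no-purchase option

Add a node $a_0$ that belongs to every offer set, and let the law be an MNL on $\mathcal N+a_0$. The part of a ranking below $a_0$ is now hidden. In this subsection we regard types with the same purchase probabilities as equal.

**Proposition 5.**

*(a) Suppose that only DAGs in which $a_0$ has no outgoing edge are allowed. Then a type's purchase probabilities determine its DAG. Proposition 3(a) for a common law and the first assertion of Proposition 4 remain valid.*

*(b) Without this restriction, for all weights and every $K<n$, there are two distinct $(2K-2)$-equivalent populations with these weights and $K$ types each.*

The condition in (a) says that each customer buys each product with positive probability when it is the only product on offer.

### 4.2. General distributions over rankings

JMV formulate their model for an arbitrary distribution $\lambda$ and adopt the MNL for tractability. The product form (1) also matters for identification.

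**Proposition 6.** *For every $K\ge2$ and $n=16K^3$, there is a positive distribution $\lambda$ over rankings, not required to be sequential, with the following property. Two disjoint sets of $K$ DAGs support $(K-1)$-equivalent populations of types $\lambda(\cdot\mid D)$.*

## 5. Conclusions and Future Work

With enough variation in offer sets, short panels separate strong preferences from sampled ones at the level of the population. In the single-class model without a no-purchase option, three purchases determine the weights as far as they matter. About $2\log_3K$ purchases determine a distribution over $K$ DAGs, and exactly $2n$ are needed for an unrestricted distribution.

**Limitations and future research.**

- **Number of customers.** Apart from the estimator of the weights, our results concern identification only. The probabilities that separate two DAGs may be very small, and we give no sample size bound for the distribution of DAGs.
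- **Restricted offer sets.** One coordinate $q(a,U)$ may involve exponentially many offer sets. We do not know the threshold when only a few products can be promoted at a time.
- **Consideration sets.** The proofs use exact zeros in $q$, which random inattention would remove.

# Appendix

## A1. Preliminaries on DAGs

Let $\Theta_D(b)$ consist of $b$ and its ancestors in $D$. It is the smallest top set containing $b$. Top sets are closed under union and intersection. A ranking lies in $S_D$ if and only if all its prefixes are top sets, and any nested sequence of top sets occurs among the prefixes of some ranking in $S_D$.

Any two rankings in $S_D$ are joined by adjacent swaps within $S_D$. To see this, repeatedly swap an adjacent pair that the target ranking orders differently.

**Lemma A1.**

*(i) For distributions on $S_B$, the purchase probabilities and the coordinates of $q$ are linear combinations of one another, with coefficients that do not depend on the distribution. Each $p(U)$ is linear in $q$. Hence $T$-equivalence means equality of the means of all polynomials of degree at most $T$ in $q$.*

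*(ii) For a type $\lambda(\cdot\mid D)$, we have $p(U)>0$ if and only if $U$ is a top set, and $q(a,U)>0$ if and only if $U$ and $U+a$ are top sets. In these cases*

$$p(U)=\alpha(U)\beta(U),\qquad q(a,U)=\alpha(U)\,w(a,U)\,\beta(U+a),\tag{A1}$$

*where $\alpha,\beta>0$, and $\alpha(U)$ depends only on $w$ and the restriction of $D$ to $U$.*

*(iii) Distinct types have distinct vectors $q$.*

*Proof.* (i) For a top set $U\ne\mathcal N$ of $B$, let $S(U)$ be the set of nodes $a\notin U$ such that $U+a$ is a top set of $B$. It contains $a_j^+$ if neither copy of product $j$ is in $U$, contains $a_j$ if only $a_j^+$ is in $U$, and omits the product otherwise. Every offer set arises in this way.

For a ranking in $S_B$, the best node of $S(U)$ is the best node outside $U$. Hence, for $a\in S(U)$,

$$f(a,S(U),\mu)=\sum_{W\subseteq U}q(a,W).$$

Moreover $q(a,W)=0$ unless $W$ is a top set of $B$ and $a\in S(W)$. Induction on $|U|$ therefore inverts this system.

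We have $p(U)=\sum_{a\notin U}q(a,U)$ for $U\ne\mathcal N$, and $p(\mathcal N)=p(\emptyset)=1$. Since the purchase probabilities on an offer set sum to one, products of exactly $T$ of them span all polynomials of degree at most $T$.

(ii) The positivity claims follow from the facts preceding the lemma. A ranking in $S_D$ with prefix $U$ consists of a consistent ordering of $U$ followed by a consistent ordering of $\mathcal N\setminus U$, and the two can be chosen separately. Let $\alpha(U)$ be the sum, over the former orderings, of the product of their factors in (1). Let $\beta(U)$ be the corresponding sum over the latter orderings, divided by $\lambda(S_D)$. This gives (A1).

(iii) Let $U_r=\{\sigma_1,\dots,\sigma_r\}$. A ranking $\sigma$ lies in $S_D$ if and only if all $q(\sigma_r,U_{r-1})$ are positive. In that case (A1) gives

$$\prod_r\frac{q(\sigma_r,U_{r-1})}{p(U_{r-1})}=\lambda(\sigma)\frac{\beta(\mathcal N)}{\beta(\emptyset)}=\lambda(\sigma\mid D).\qquad\square$$

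Call a finitely supported signed measure on types *$T$-null* if it integrates every polynomial of degree at most $T$ in $q$ to zero. The difference of two $T$-equivalent populations is $T$-null. Conversely, a nonzero $T$-null measure has total mass zero, and its normalized positive and negative parts are $T$-equivalent populations with disjoint supports.

**Block DAGs.** List the nodes as $a_1^+,\dots,a_n^+,a_1,\dots,a_n$ and cut the list into $n$ consecutive pairs, called *blocks*. Since $n\ge2$, no block contains both copies of a product. A *block DAG* ranks the blocks in the listed order. Within each block it has an edge in one direction, an edge in the other, or no edge.

For any distribution on the rankings of a block DAG, let $\theta_i$ be the probability that block $i$ is reversed. Each coordinate of $q$ equals $0$, some $\theta_i$, or some $1-\theta_i$. Thus $q$ is a fixed affine function of $\theta$.

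Under a sequential law, the factors in (1) that belong to one block do not depend on the order within the others. Hence $\theta_i$ equals $0$, $1$, or a number $\theta_i^*\in(0,1)$ that depends only on the law and on $i$.

## A2. Technical results

### A2.1. Proofs for Section 3.1

**Proof of Proposition 1.** By Lemma A1(ii), $A(U;a,b)>0$ if and only if $U$, $U+a$, $U+b$ and $U+a+b$ are top sets. This is the condition that the square is open, and it is symmetric in $a$ and $b$. When it holds, (A1) gives

$$A(U;a,b)=w(a,U)\,w(b,U+a)\cdot\big[\alpha(U)\,\beta(U+a+b)\,p(U+a)\,p(U+b)\big].$$

The bracket is symmetric in $a$ and $b$, which proves (3). The MNL formula follows by substitution. $\square$

**Proof of Proposition 2.** (a) Let $D$ occur in one of the populations, and take a square that is open in $D$. The cubic polynomials $A(U;a,b)$ and $A(U;b,a)$ have positive means in that population, and the same means in the other. By (3), the ratio of the two means equals both $\rho_\lambda(U;a,b)$ and $\rho_{\lambda'}(U;a,b)$.

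If two rankings in $S_D$ differ by an adjacent swap, they define a square that is open in $D$, and the ratio of their probabilities is its $\rho$. Adjacent swaps connect $S_D$, so $\lambda$ and $\lambda'$ are proportional on $S_D$.

(b) Normalize $v(\mathcal N)=1$ and write $v_j$, $v_j^+$ for the weights of $a_j$, $a_j^+$. Put

$$x_j=1-v_j^+,\qquad x_{jj}=1-v_j^+-v_j,\qquad x_{jk}=x_{kj}=1-v_j^+-v_k^+\quad(j\ne k).$$

All these numbers are positive. By richness and (3), the square $(\emptyset;a_j^+,a_k^+)$ gives $x_k/x_j$ as a ratio of positive means. Likewise, the square $(\{a_j^+\};a_j,a_k^+)$ gives $x_{jk}/x_{jj}$.

Since $x_{jk}=x_{kj}$, the latter ratios determine all $x_{jk}$ and $x_{jj}$ up to one common factor. The identity $\sum_jx_{jj}=n-1$ fixes that factor. The identity $x_1+x_2=1+x_{12}$ then fixes the common factor of the $x_j$. Finally, $v_j^+=1-x_j$ and $v_j=x_j-x_{jj}$. Only the offer sets $S(U)$ with $|U|\le2$ were used.

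(c) For each square $s=(U;a,b)$ that is open in $B$, choose $\sigma_s\in S_B$ that starts with $U,a,b$. Let $\tau_s$ be obtained by swapping $a$ and $b$, and let $D_s$ be the DAG with $S_{D_s}=\{\sigma_s,\tau_s\}$.

On distributions over these two rankings, $q$ is affine in the probability of $\sigma_s$. Let $\theta,\theta'\in(0,1)$ be this probability under $\lambda(\cdot\mid D_s)$ and $\lambda'(\cdot\mid D_s)$. Lagrange interpolation gives, for all quadratic polynomials $P$,

$$P(\theta)=c_0P(0)+c_1P(1)+cP(\theta'),\qquad c=\frac{\theta(1-\theta)}{\theta'(1-\theta')}>0,$$

with $c_0+c_1+c=1$.

Let the first population put mass $\varepsilon$ on $\lambda(\cdot\mid D_s)$ for each $s$, and spread the rest uniformly over the total orders in $S_B$. To obtain the second, replace each such mass by $\varepsilon c$ on $\lambda'(\cdot\mid D_s)$, $\varepsilon c_1$ on $\sigma_s$, and $\varepsilon c_0$ on $\tau_s$. A total order defines the same type under every law. For small $\varepsilon$ all resulting masses are positive, so both populations are rich and single-class. They are 2-equivalent by construction. $\square$

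### A2.2. Proofs for Section 3.2

**Lemma A2.** *Let $F$ be a finite set of types whose DAGs are not all equal. Let $\mathcal U$ be the collection of sets that are top sets for at least one member. Suppose that any two sets in $\mathcal U$ are top sets for a common member. Then there are linear forms $x,y$ in $q$, nonnegative on all types, such that:*

*(i) some member of $F$ has $x>0$ and $y=0$;*

*(ii) some member of $F$ has $y>0$;*

*(iii) any two members with $x,y>0$ that are generated by the same law have the same ratio $y/x$.*

*Proof.* By the hypothesis, $\mathcal U$ is closed under union and intersection. For each node $c$, let

$$\Theta^*(c)=\bigcap_D\Theta_D(c)\in\mathcal U,$$

where $D$ ranges over the DAGs of $F$. As these DAGs are not all equal, some pair $(D',b)$ has $\Theta_{D'}(b)\ne\Theta^*(b)$. Choose such a pair for which $W=\Theta_{D'}(b)$ has the smallest size.

Take a ranking in $S_{D'}$ with prefix $W$. The node $b$ is last in this prefix. Let $a$ be the last node of the prefix that is not in $\Theta^*(b)$. Then $a\ne b$, and

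$$W-a=\{\text{nodes ranked before }a\}\cup\Theta^*(b)\in\mathcal U.$$

Set $x=q(b,W-b)$ and $y=q(a,W-a)$.

The sets $W-b$ and $W$ are top sets of $D'$. The set $W-a$ is not, because it contains $b$ but not its ancestor $a$. This proves (i). The sets $W-a$ and $W$ are top sets for a common member, which proves (ii).

Now let a member with DAG $D$ have $x,y>0$. Then $W-a$ and $W-b$ are top sets of $D$. Each $c\in W$ lies in one of them, so $|\Theta_D(c)|<|W|$. By minimality, $\Theta_D(c)=\Theta^*(c)$. All such members therefore have the same restriction to $W$. By (A1),

$$\frac yx=\frac{\alpha(W-a)\,w(a,W-a)}{\alpha(W-b)\,w(b,W-b)},$$

since the factor $\beta(W)$ cancels. The right side depends only on the law and that restriction. This proves (iii). $\square$

**Proof of Proposition 3.** If $T\ge3$, Proposition 2(a) shows that the law of the first population also generates all types of the second. In (a) and (b) we may therefore assume a common law.

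Suppose the populations differ, and let $F$ be the support of their difference. It suffices to find a polynomial of degree at most $T$ that is nonzero at exactly one member of $F$, since this contradicts $T$-equivalence.

(a) We show by induction on $|F|$ that such a polynomial exists whenever $1\le|F|<\kappa_T$. We use

$$\kappa_T\le2\kappa_{T-1},\qquad\kappa_T=3\kappa_{T-2}.$$

If $|F|=1$, take a constant. Let $|F|\ge2$, so that $T\ge1$.

*Case 1: some $U\in\mathcal U$ is a top set for at most half of $F$.* The members with $p(U)>0$ form a nonempty family of size less than $\kappa_{T-1}$. Multiply $p(U)$ by the polynomial of degree at most $T-1$ that induction provides for this family.

*Case 2: every $U\in\mathcal U$ is a top set for more than half of $F$.* Then Lemma A2 applies. Each point $(x,y)$ is the origin or lies on one of three open rays: the two positive axes and one interior ray. By (i) and (ii), the number $s$ of occupied rays is 2 or 3.

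Choose an occupied ray with the fewest members. For each other occupied ray, take a nonzero linear form in $(x,y)$ that vanishes on it. The product of these forms has degree $s-1$, and within $F$ it is nonzero exactly on the members of the chosen ray. There are between $1$ and $|F|/s$ of them.

If $s=2$, this number is less than $\kappa_{T-1}$. If $s=3$, then $|F|\ge3$, so $T\ge2$, and the number is less than $\kappa_{T-2}$. In both cases, multiply the product by the polynomial that induction provides.

(b) Choose a DAG $D$ of $F$ that is minimal under inclusion, and consider $\prod_{b\in\mathcal N}p(\Theta_D(b))$. This polynomial has degree at most $2n$ and is positive at $D$. If it is positive at $D'$, then every $\Theta_D(b)$ is a top set of $D'$. Thus $\Theta_{D'}(b)\subseteq\Theta_D(b)$ for all $b$, that is, $D'\subseteq D$. For $D'$ in $F$, minimality gives $D'=D$.

(c) Write $T+1=2r+e$ with $e\in\{0,1\}$. Since $T<2n$, we have $r+e\le n$. Define a signed product measure on block DAGs, in the coordinates $\theta_i$, as follows.

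- On each of the first $r$ blocks, use $\delta_{\theta_i^*}-\theta_i^*\delta_1-(1-\theta_i^*)\delta_0$, which annihilates affine functions.
- If $e=1$, use $\delta_1-\delta_0$ on the next block, which annihilates constants.
- On all remaining blocks, use $\delta_0$.

A monomial in $\theta$ with a nonzero integral has degree at least $2r+e=T+1$. The measure is therefore $T$-null. It has $3^r2^e=\kappa_T$ atoms. The signs of the atoms sum to $(-1)^r$ if $e=0$ and to $0$ if $e=1$, which gives the stated support sizes. $\square$

### A2.3. Proofs for Section 3.3

**Proof of Proposition 4.** If $\pi'\ne\pi$ is $T$-equivalent to $\pi$, the positive atoms of $\pi-\pi'$ are types of $\pi$. It therefore suffices to prove the following claim.

*Claim.* There is no nonzero $T$-null measure $\nu$ that has $K$ positive atoms, generated by $L$ laws, with $T\ge2\log_3K+2L$.

A nonzero $T$-null measure has atoms of both signs, so $K,L\ge1$. Take a counterexample with $K$ minimal over all $T$ and $L$. Let $F$ be its support and $F_+$ its set of positive atoms. Assign one of the $L$ laws to each member of $F_+$.

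*Case 0: all members of $F$ have the same DAG.* Then $K\le L$. The polynomial $\prod_{\mu\in F_+}\|q-q_\mu\|^2$, where $q_\mu$ is the vector of type $\mu$, has degree $2K\le T$. It vanishes on $F_+$ and, by Lemma A1(iii), is positive on the negative atoms. This is a contradiction.

*Case 1: some $U\in\mathcal U$ is a top set for at most half of $F_+$.* The measure $p(U)\,\nu$ is nonzero and $(T-1)$-null, and it has at most $K/2$ positive atoms. Since $2\log_32>1$, it is a smaller counterexample.

*Case 2: neither of the above holds.* Then Lemma A2 applies to $F$. In the $(x,y)$ quadrant, suppose that $F_+$ occupies $r$ interior rays and $e\le2$ axes. By Lemma A2(iii), members on different interior rays have different laws, so $r\le L$. Also $r+e\ge1$, because $x$ has integral zero and is positive on some atom.

We first show that the negative atoms occupy no further rays. Form a polynomial $G$ by multiplying

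- $(y-\gamma x)^2$, for each occupied interior ray $y=\gamma x$;
- the coordinate that vanishes on the axis, for each occupied axis.

On the quadrant, $G$ is nonnegative and vanishes exactly at the origin and on the rays occupied by $F_+$. Its degree is $2r+e$. If $r=0$, this is at most $2\le T$. If $r\ge1$, then $K\ge e+1$, so $e\le2\log_3K$ and again $2r+e\le T$.

Hence $G$ has integral zero. As it vanishes on $F_+$, it vanishes on all of $F$. Lemma A2(i) and (ii) now give $s:=r+e\ge2$.

For any occupied ray, there is a product of $s-1$ linear forms that is positive on that ray and vanishes at the origin and on the other occupied rays. Multiplying $\nu$ by this product gives a nonzero $(T-s+1)$-null measure whose positive atoms are those of $\nu$ on the chosen ray. We choose the ray as follows.

- If $r\le1$, then $s\in\{2,3\}$. Choose a ray with at most $K/s$ positive atoms, and note that $s-1\le2\log_3s$.
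- If $r\ge2$, choose an interior ray with at most $K/r$ positive atoms. These atoms use at most $L-r+1$ laws, and $s-1\le r+1\le2\log_3r+2(r-1)$.

In both cases the new measure is a smaller counterexample. This proves the claim.

For the converse, consider block DAGs in which all blocks but the first are fixed in the listed order. When the first block has no edge, the odds of its two orders are $(1-v_2^+)/(1-v_1^+)$, with $v(\mathcal N)=1$. These odds take every positive value as the weights vary, so every $\theta_1\in[0,1]$ is attained by an MNL type.

Give $\theta_1=i/(2L+2)$ the mass $(-1)^i\binom{2L+2}{i}$, for $0\le i\le2L+2$. This finite difference is $(2L+1)$-null. Its positive part has $L+2$ types. Two of them are total orders, which any law generates, so $L$ laws suffice. $\square$

### A2.4. Proofs for Section 4

**Proof of Proposition 5.** (a) Let $\mathcal N_0=\mathcal N+a_0$. We use only top sets $U\subseteq\mathcal N$ and the corresponding quantities $p(U)$ and $q(a,U)$, with $a\in\mathcal N_0\setminus U$. Lemma A1(i) holds for these coordinates, with offer sets $S(U)+a_0$ and $S(\mathcal N)=\emptyset$. Lemma A1(ii) is unchanged, and Lemma A1(iii) holds by our convention on types.

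Since $a_0$ has no outgoing edge, the ancestor set of every node $b$ lies in $\mathcal N$. It is the smallest $U$ with $q(b,U)>0$. Purchase probabilities therefore determine the DAG.

It remains to check Lemma A2. If the DAGs of $F$ do not all agree on $\mathcal N$, its proof applies with $b$ ranging over $\mathcal N$. Otherwise they differ only in the ancestor set of $a_0$. Let $U$ be one of these ancestor sets of smallest size, and put

$$x=p(U),\qquad y=q(a_0,U).$$

Every member has $x>0$. The members with $y>0$ are exactly those in which $a_0$ has ancestor set $U$. These are some but not all of the members, which gives (i) and (ii).

For such a member, $a_0$ is isolated in the restriction of the DAG to $\mathcal N_0\setminus U$. Under the MNL model, given the prefix $U$, the event that $a_0$ comes next is independent of the relative order of the other remaining nodes. Hence $y/x=v_{a_0}/v(\mathcal N_0\setminus U)$, which gives (iii). The proofs of Proposition 3(a) for a common law and of the first assertion of Proposition 4 now apply unchanged.

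(b) Let $a=a_1^+$. Arrange the other nodes in a chain $a_0\succ c_1\succ\dots\succ c_{2n-1}$, with promoted copies before regular ones and $c_{2n-1}=a_1$. For $1\le i\le2K\le2n-1$, let $D_i$ be this chain together with the edge $a\succ c_i$.

The sets $S_{D_i}$ increase strictly with $i$. Exactly one ranking in each, the same for all $i$, places $a$ above $a_0$. Its conditional probabilities $\theta_i$ are therefore distinct.

A customer with DAG $D_i$ buys $a$ with probability $\theta_i$ when it is offered, and otherwise chooses $a_0$. All her purchase probabilities are thus affine in $\theta_i$. The divided difference at $\theta_1,\dots,\theta_{2K}$ annihilates polynomials of degree at most $2K-2$, and its coefficients alternate in sign. Its normalized positive and negative parts are the required populations. $\square$

**Proof of Proposition 6.** Put $M=2K$ and $R=2M^2$, so that $n=MR$. Divide the blocks into $M$ groups of $R$ blocks each. Let $D_i$ be the block DAG that fixes the listed order in every block of group $i$ and has no edge inside the other blocks.

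Given numbers $\phi_{ik}\in[1/R,1]$, let $\mu_i$ be a distribution on $S_{D_i}$ with two properties for each group $k\ne i$. At least one block of the group is always reversed, and each of its blocks is reversed with probability $\phi_{ik}$. To obtain this, mix the reversal of one uniformly chosen block of the group with the reversal of all its blocks. Then $\mu_i(S_{D_k})=0$ for $k\ne i$.

Let $\lambda(\sigma)$ be proportional to $\varepsilon+\sum_i\mu_i(\sigma)$. The sets $S_{D_i}$ have equal size, so

$$\lambda(\cdot\mid D_i)=(1-\eta)\,\mu_i+\eta\,\mathrm{Uniform}(S_{D_i}),$$

where $\eta$ depends neither on $i$ nor on the $\phi_{ik}$, and tends to zero with $\varepsilon$. A block of group $k\ne i$ is reversed with probability $(1-\eta)\phi_{ik}+\eta/2$.

For $k\ne i$ we have $2/R\le(i-k)^2/M^2<1$. For small $\eta$ we can therefore choose $\phi_{ik}\in[1/R,1]$ so that this probability equals $(i-k)^2/M^2$. The same formula holds for $k=i$, where both sides are zero.

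Consequently, each coordinate of $q$ at $\lambda(\cdot\mid D_i)$ is a polynomial of degree at most two in $i$. A polynomial of degree at most $K-1$ in $q$ has degree at most $2K-2$ in $i$. It is annihilated by the masses $(-1)^i\binom{2K-1}{i-1}$, $1\le i\le2K$. The odd and even indices thus support two $(K-1)$-equivalent populations with $K$ DAGs each. $\square$
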